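# An elementary proof of asymptotic normality for semi-parametric adjustment to computer models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Semi-parametric adjustment corrects a computer model by projecting a kernel ridge regression estimate onto finitely many functions. The main theorem of Wang and Tuo (2020) is an asymptotic expansion of the resulting coefficients under a uniform random design, proved through the theory of Donsker classes. In this article, we replace that theory by a second-moment calculation. We assume their six conditions and, as their proof implicitly does, a bounded measurable kernel. For continuous kernels, the Donsker condition can be dropped and no empirical process theorem is needed. The proof also corrects the printed constants: the factor $-2V^{-1}$ should be $V^{-1}$, and the limiting covariance $4\sigma^2V^{-1}$ should be $\sigma^2V^{-1}$.

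**KEYWORDS** Computer experiments; kernel ridge regression; asymptotic normality; Parseval's identity

**MATHEMATICS SUBJECT CLASSIFICATION** 62G20; 62G08

## 1. Introduction

A computer model gives an imperfect description of a physical system, and physical data can be used to improve it. Wang and Tuo [1] first smooth the data by kernel ridge regression. They then project the fit onto the span of the computer output and a few basis functions. Their main result, Theorem 4.1, says that under regularity conditions the projection coefficients are asymptotically normal at the rate $n^{-1/2}$, although the smoother itself usually converges more slowly.

Earlier proofs of such results follow two routes. The first uses Donsker classes. Tuo and Wu [2] combine the first-order condition of the smoother with asymptotic equicontinuity, an approach used earlier for partial linear models by Mammen and van de Geer [3]. The proof in [1] specializes that of [2], and these two papers are the closest to ours. The second route uses an auxiliary noiseless regression problem. Tuo and Zou [4] develop it for kernels that generate Sobolev spaces. Li et al. [5] extend it and treat $L_2$ calibration for Matérn kernels, sub-Gaussian errors and a non-random smoothing parameter of order $O(n^{-1})$. This route handles more general functionals, but not all the kernels and smoothing parameters allowed in [1].

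In this article, we prove the theorem of [1], with corrected constants, under the conditions of that paper. We keep the first-order condition from [2]. The simplification concerns the difficult step, which is to bound an empirical average of a function estimated from the same data. After a change of norm, two applications of Parseval's identity give this bound.

The tools have precedents. Bounding a localized kernel class through an ellipsoid and a second moment is an idea of Mendelson [6,7]; see also Bartlett et al. [8]. Norms that combine the $L_2$ norm with the penalty are standard for smoothing splines, as in Shang and Cheng [9]. Marcus [10] uses Hilbert space methods to obtain Donsker classes. Our contribution is to apply these ideas to the present theorem in a form that needs no eigenvalues, entropy bounds or convergence rates.

Section 2 describes the estimator and the existing proof, and Section 3 presents the change of norm. The theorems are stated in Section 4, and their constants are checked in Section 5. Section 6 compares the proofs. Appendix 1 collects notation and standard facts, and Appendix 2 contains the complete argument.

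## 2. Background

### 2.1. Review of the estimator

Let $\Omega\subset\mathbb R^d$ be compact and convex with positive volume, and let $P$ be the uniform distribution on $\Omega$. The physical data are

$$
y_i^p=\zeta(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}
$$

where $\zeta\in L_2(P)$ and the $x_i$ are independent draws from $P$. The errors are independent and identically distributed, independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. They are taken to be normal in [1], which we do not need. Write

$$
Pg=\int g\,dP,\qquad P_ng=\frac1n\sum_{i=1}^n g(x_i),\qquad G_n=\sqrt n\,(P_n-P),\qquad \|g\|_2^2=Pg^2 .
$$

Throughout, $\Phi$ is a bounded, jointly measurable, symmetric positive semi-definite kernel. Its reproducing kernel Hilbert space is $\mathcal H=\mathcal N_\Phi(\Omega)$. For a possibly data-dependent $\lambda_n>0$, let

$$
\hat\zeta_n=\operatorname*{argmin}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\{y_i^p-g(x_i)\}^2+\lambda_n\|g\|_{\mathcal H}^2 . \tag{2}
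$$

Let $y^s$ be the computer model, $\hat y^s$ a surrogate depending on $n$, and $f_1,\dots,f_m$ fixed basis functions. Put

$$
F=(y^s,f_1,\dots,f_m)^T,\qquad \hat F=(\hat y^s,f_1,\dots,f_m)^T,
$$

and let $V=P(FF^T)$ and $\hat V=P(\hat F\hat F^T)$. The target $\theta^*$ minimizes $\|\zeta-\theta^TF\|_2$, and its estimator $\hat\theta_n$ minimizes $\|\hat\zeta_n-\theta^T\hat F\|_2$. Thus, when the inverses exist,

$$
\theta^*=V^{-1}P(F\zeta),\qquad \hat\theta_n=\hat V^{-1}P(\hat F\hat\zeta_n). \tag{3}
$$

Using $P$ in place of Lebesgue measure changes neither quantity.

### 2.2. Review of the existing proof

Let $h_n=\hat\zeta_n-\zeta$, and let $f$ be an entry of $F$. By (3), we need an expansion of $P(fh_n)$. The first-order condition for (2) gives one for $P_n(fh_n)$. The problem is therefore to show that

$$
G_n(fh_n)=o_p(1). \tag{4}
$$

Since $h_n$ depends on the design, the usual variance formula does not apply.

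In [1,2], the balls of $\mathcal H$ are assumed to be Donsker classes. A preservation theorem for products of uniformly bounded Donsker classes accounts for the factor $f$, and asymptotic equicontinuity then gives (4). The unit ball of $\mathcal H$ is uniformly bounded exactly when $\Phi$ is bounded. Our standing assumption on $\Phi$ is therefore used in [1] too, although it is not listed there.

## 3. A change of norm

The error $h_n$ is bounded in one norm and small in another. We combine the two by setting

$$
\|g\|_{\delta}^2=\|g\|_{\mathcal H}^2+\delta^{-2}\|g\|_2^2,\qquad B_\delta=\{g\in\mathcal H:\|g\|_\delta\le1\}. \tag{5}
$$

For each $\delta>0$, this is an equivalent Hilbert norm on $\mathcal H$. We will let $\delta_n\to0$ so slowly that $\|h_n\|_{\delta_n}=O_p(1)$. Then (4) reduces to a bound over the non-random set $B_{\delta_n}$.

We use the following property.

**(I)** The only function in $\mathcal H$ that vanishes almost everywhere is the zero function.

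Every continuous kernel has property (I); see Appendix 1. This includes the Gaussian and Matérn kernels of [1].

**Lemma 3.1:** *Assume (I). If $(g_n)$ is bounded in $\mathcal H$ and $\|g_n-g\|_2\to0$, then $g$ agrees almost everywhere with an element of $\mathcal H$, and $g_n$ converges to that element at every point.*

**Lemma 3.2:** *Assume (I). Let $f$ be bounded and measurable, and let $\delta_n>0$ be constants tending to zero. Then*

$$
\mathrm E\sup_{g\in B_{\delta_n}}\{G_n(fg)\}^2\ \le\ P\Big(f^2\sup_{g\in B_{\delta_n}}g^2\Big)\ \longrightarrow\ 0. \tag{6}
$$

## 4. Asymptotic results

The conditions of [1], with their original numbering, are as follows.

- **(C1)** Every entry of $F$ belongs to $\mathcal H$.
- **(C2)** The balls $\{g:\|g\|_{\mathcal H}\le\rho\}$ are $P$-Donsker.
- **(C3)** $\|\hat\zeta_n\|_{\mathcal H}=O_p(1)$.
- **(C4)** $\|\hat\zeta_n-\zeta\|_2=o_p(1)$.
- **(C5)** $\lambda_n=o_p(n^{-1/2})$.
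- **(C6)** $\sup_{x\in\Omega}|\hat y^s(x)-y^s(x)|=o_p(n^{-1/2})$.

As in [1], no rate is required in (C4), and $\zeta\in\mathcal H$ is not assumed.

**Theorem 4.1:** *In the setting of Section 2.1, suppose that $V$ is invertible and (C1)–(C6) hold. Then*

$$
\hat\theta_n-\theta^*=V^{-1}\Big\{\frac1n\sum_{i=1}^n e_iF(x_i)\Big\}+o_p(n^{-1/2}). \tag{7}
$$

*Consequently $\hat\theta_n\to\theta^*$ in probability, and*

$$
\sqrt n\,(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\sigma^2V^{-1}). \tag{8}
$$

*Condition (C2) may be omitted if (I) holds, in particular if $\Phi$ is continuous.*

The corresponding result for the predictor follows directly.

**Theorem 4.2:** *Under the assumptions of Theorem 4.1, for each fixed $x_0\in\Omega$,*

$$
\hat\theta_n^T\hat F(x_0)-\theta^{*T}F(x_0)=F(x_0)^TV^{-1}\Big\{\frac1n\sum_{i=1}^n e_iF(x_i)\Big\}+o_p(n^{-1/2}).
$$

*Multiplied by $\sqrt n$, this difference converges in distribution to $N(0,\sigma^2F(x_0)^TV^{-1}F(x_0))$.*

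## 5. An example and the constants

Theorem 4.1 of [1] is printed with $-2V^{-1}$ in (7) and $4\sigma^2V^{-1}$ in (8), for the same matrix $V$. In that form it is false.

For an exact check, take $\Phi\equiv1$, $m=0$, $y^s=\hat y^s\equiv1$, $\zeta\equiv0$, $\lambda_n=1/n$ and normal errors. Then $\mathcal H$ consists of the constants, $V=1$, $\theta^*=0$, and

$$
\hat\theta_n=\hat\zeta_n=\frac1{n+1}\sum_{i=1}^n e_i .
$$

Conditions (C1)–(C6) hold. The average error enters with a coefficient tending to $+1$, and the limiting variance is $\sigma^2$. More generally, (8) rules out the printed covariance whenever the conditions hold, including for Matérn kernels.

The discrepancy comes from two slips in [1]. The Hessian in its equation (A6) equals $2V$ but is replaced by $V$, and a sign is lost when the terms are combined. In [2], the letter $V$ denotes the Hessian itself. The covariance formula (3.20) of [2] therefore reduces to the one in (8), so the corrected covariance agrees with that earlier work.

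## 6. Concluding remarks

The proof in [1,2] rests on a Donsker preservation theorem and on asymptotic equicontinuity. Applying it also requires a verification of (C2), which [2] obtains from entropy bounds for Sobolev balls and the bracketing central limit theorem.

For continuous kernels, Lemmas 3.1 and 3.2 replace all of these results. Their proofs use weak compactness in a Hilbert space, Parseval's identity, the variance of an independent sum and bounded convergence. Condition (C2) is needed only for discontinuous kernels that violate (I), where it serves to discard functions that vanish almost everywhere.

Since (6) is uniform over $B_{\delta_n}$, a data-dependent $\lambda_n$ needs no separate treatment. As in [1], Conditions (C3) and (C4) remain assumptions on the smoother.

## Appendices

## Appendix 1. Hilbert space facts

Put $\kappa=\sup_x\Phi(x,x)^{1/2}$. The reproducing property $g(x)=\langle g,\Phi(\cdot,x)\rangle_{\mathcal H}$ gives

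$$
|g(x)|\le\kappa\|g\|_{\mathcal H},\qquad g\in\mathcal H,\ x\in\Omega. \tag{A1}
$$

Hence each $g\in\mathcal H$ is a uniform limit of linear combinations of the functions $\Phi(\cdot,x)$. It is therefore measurable, and it is continuous if $\Phi$ is. Since $\Omega$ is the closure of its interior, a continuous function that vanishes almost everywhere is zero. Thus continuous kernels satisfy (I).

Property (I) says that the natural map $\mathcal H\to L_2(P)$ is injective. Its adjoint then has dense range, so $\mathcal H$ is separable.

Finally, if $\ell$ is a bounded linear functional on a Hilbert space with orthonormal basis $(\psi_j)$, Parseval's identity gives

$$
\max_{\|g\|\le1}\ell(g)^2=\sum_j\ell(\psi_j)^2. \tag{A2}
$$

## Appendix 2. Technical proofs

### A. Proof of Lemma 3.1

Every subsequence of $(g_n)$ has a further subsequence that converges weakly to some $u\in\mathcal H$. By the reproducing property, this subsequence converges to $u$ pointwise. By (A1) and bounded convergence, it also converges to $u$ in $L_2(P)$, so $u=g$ almost everywhere. By (I), the limit $u$ is the same for all subsequences. Hence the whole sequence converges pointwise to $u$. ∎

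### B. Proof of Lemma 3.2

Fix $n$, and take an orthonormal basis $(\psi_j)$ of $(\mathcal H,\|\cdot\|_{\delta_n})$. By (A1), the linear functionals $g\mapsto G_n(fg)$ and $g\mapsto g(x)$ are bounded. Applying (A2) to each in turn gives

$$
\mathrm E\sup_{g\in B_{\delta_n}}\{G_n(fg)\}^2
=\sum_j\mathrm E\{G_n(f\psi_j)\}^2
\le\sum_jP(f^2\psi_j^2)
=P\Big(f^2\sup_{g\in B_{\delta_n}}g^2\Big).
$$

The inequality holds because $\psi_j$ is non-random, so that $\mathrm E\{G_n(f\psi_j)\}^2$ is the variance of $f(x_1)\psi_j(x_1)$. Identity (A2) also shows that both suprema are measurable.

Now fix $x$, and let $g_n$ maximize $g(x)^2$ over $B_{\delta_n}$. Then $\|g_n\|_{\mathcal H}\le1$ and $\|g_n\|_2\le\delta_n$, so $g_n(x)\to0$ by Lemma 3.1. The last integrand above thus tends to zero pointwise. It is at most $\kappa^2f^2$, and bounded convergence completes the proof. ∎

### C. Proof of Theorem 4.1 under (I)

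Let $f$ be an entry of $F$. It is bounded by (C1) and (A1).

*Step 1: proof of (4).* Put

$$
\delta_n^2=n^{-1}+\mathrm E\min(\|\hat\zeta_n-\zeta\|_2,1).
$$

By (C4), $\delta_n\to0$. Markov's inequality gives $\Pr(\|\hat\zeta_n-\zeta\|_2>\delta_n)\le\delta_n$.

Together with (C3), this shows that for some $M$ the event

$$
\{\|\hat\zeta_n\|_{\mathcal H}\le M,\ \|\hat\zeta_n-\zeta\|_2\le\delta_n\}
$$

is nonempty for all large $n$. Choose one realization of $\hat\zeta_n$ from each such event. Lemma 3.1, applied to this sequence, shows that $\zeta$ agrees almost everywhere with an element of $\mathcal H$. We replace $\zeta$ by that element, which leaves $\theta^*$ and, almost surely, the data unchanged.

Now $h_n=\hat\zeta_n-\zeta$ belongs to $\mathcal H$, and $\|h_n\|_{\delta_n}=O_p(1)$ by (C3) and the choice of $\delta_n$. By Lemma 3.2,

$$
|G_n(fh_n)|\le\|h_n\|_{\delta_n}\sup_{g\in B_{\delta_n}}|G_n(fg)|=o_p(1).
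$$

*Step 2: the first-order condition.* Differentiate the criterion in (2) at $\hat\zeta_n$ in the direction $f\in\mathcal H$. Since $y_i^p-\hat\zeta_n(x_i)=e_i-h_n(x_i)$, we obtain

$$
P_n(fh_n)=\frac1n\sum_{i=1}^ne_if(x_i)-\lambda_n\langle\hat\zeta_n,f\rangle_{\mathcal H}.
$$

The last term is $o_p(n^{-1/2})$ by (C3), (C5) and the Cauchy–Schwarz inequality. Using (4) for each entry of $F$ gives

$$
P(Fh_n)=\frac1n\sum_{i=1}^ne_iF(x_i)+o_p(n^{-1/2}). \tag{A3}
$$

*Step 3: the projection.* By (C6) and the boundedness of $F$, we have $\hat V=V+o_p(n^{-1/2})$. Hence $\hat V$ is invertible with probability tending to one, and $\hat V^{-1}=V^{-1}+o_p(n^{-1/2})$. Since $\|\hat\zeta_n\|_2=O_p(1)$, we also have

$$
P(F\hat\zeta_n)=O_p(1),\qquad P(\hat F\hat\zeta_n)=P(F\hat\zeta_n)+o_p(n^{-1/2}).
$$

Substitution in (3) yields

$$
\hat\theta_n-\theta^*=V^{-1}P(Fh_n)+o_p(n^{-1/2}),
$$

and (7) follows from (A3). The vectors $e_iF(x_i)$ are independent and identically distributed, with mean zero and covariance $\sigma^2V$. The central limit theorem gives (8), and hence consistency. ∎

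### D. Proof of Theorem 4.1 when (I) fails

This part is not needed for continuous kernels. Steps 2 and 3 did not use (I), so only (4) has to be proved.

Let $N=\{g\in\mathcal H:\|g\|_2=0\}$. This is a closed subspace of $\mathcal H$; denote its unit ball by $N_1$. Write $\hat\zeta_n=u_n+v_n$ with $u_n\in N^\perp$ and $v_n\in N$. The space $N^\perp$ satisfies (I) and (A1), so both lemmas hold in it. The sequence $u_n$ satisfies (C3) and (C4), which are the only properties of $\hat\zeta_n$ used in Step 1. That step therefore gives $G_n\{f(u_n-\zeta)\}=o_p(1)$. Since $\|v_n\|_{\mathcal H}=O_p(1)$, it remains to show that

$$
S_n(f):=\sup_{g\in N_1}\{G_n(fg)\}^2=o_p(1).
$$

The reproducing kernel of $N$ is $b(x,z)=\Phi(x,z)-\sum_j\psi_j(x)\psi_j(z)$, where $(\psi_j)$ is a countable orthonormal basis of $N^\perp$. In particular, $b$ is jointly measurable. Each $b(\cdot,z)$ lies in $N$, so Fubini's theorem gives $b(x_i,x_k)=0$ almost surely for $i\ne k$. Since $P(fg)=0$ for $g\in N$, we have almost surely

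$$
S_n(f)=\Big\|\frac1{\sqrt n}\sum_{i=1}^nf(x_i)b(\cdot,x_i)\Big\|_{\mathcal H}^2
=\frac1n\sum_{i=1}^nf(x_i)^2b(x_i,x_i)
\le\|f\|_\infty^2\,S_n(1).
$$

By the standard characterization of the Donsker property [11, Section 2.1.2], a Donsker class $\mathcal F$ satisfies, for each $\varepsilon>0$,

$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}{\Pr}^*\Big(\sup_{g,g'\in\mathcal F:\ \|g-g'\|_2<\eta}|G_n(g-g')|>\varepsilon\Big)=0,
$$

where $\Pr^*$ is outer probability. By (C2), this applies to the unit ball of $\mathcal H$. Every element of $N_1$ is at $L_2$ distance zero from the zero function, so $S_n(1)=o_p(1)$. This proves (4). ∎

### E. Proof of Theorem 4.2

Write

$$
\hat\theta_n^T\hat F(x_0)-\theta^{*T}F(x_0)=F(x_0)^T(\hat\theta_n-\theta^*)+\hat\theta_n^T\{\hat F(x_0)-F(x_0)\}.
$$

The second term is $o_p(n^{-1/2})$ by (C6), because $\hat\theta_n=O_p(1)$. Applying (7) and (8) to the first term gives both assertions. ∎
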